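# Optimal contrastive embeddings store occupancy in spheres of nuisance

Claude

*Autonomous unpublished manuscript*

**CEBRA removes an unwanted variable, such as animal identity, by sampling it in the same way for positive and negative pairs. The variable then carries no information about the contrastive task. Does the optimal encoder discard it? Here we show that it often does not. For finitely many labels and enough output dimensions, a convex program decides whether the minimizers of the InfoNCE loss are invariant. For an open set of samplers we then determine all global minimizers exactly, in finite dimension: each label is spread uniformly over a round sphere, and the position on that sphere is pure nuisance. For distance-based sampling, the squared radius tends to twice the temperature times the logarithm of the label's occupancy relative to the rarest label. The spheres create spurious Betti numbers and make two optimal runs inconsistent. A square-root rule for sampling negatives removes them.**

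A contrastive embedding is shaped by the way pairs are drawn. CEBRA [1] turns this into a design principle for the InfoNCE loss [2, 3]: the user chooses the positive distribution $p$ and the negative distribution $q$, and the authors argue that a factor sampled uniformly under both will be dropped. Their proof (Proposition 7 of [1], building on [4]) assumes uniformly distributed labels and a matched similarity measure. Yet animals do not visit behavioral states uniformly. A rat on a linear track, for example, lingers at the reward ports.

Existing theory points towards invariance. Exactly aligned encoders discard style variables [5]. Supervised contrastive learning collapses each class to a point [6], and it does so under any class imbalance when positives share their label [7]. Vock et al. [8], whose setting is closest to ours, prove collapse for soft labels as well, again regardless of imbalance. Zhao et al. [9] find that a Gaussian regularizer can prefer nuisance, but that InfoNCE rejects an isotropic nuisance channel near uniformity. Spread within classes has been obtained by adding a term to the loss [10], and the retention of factors that positive pairs partly preserve has been bounded [11].

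We consider the unmodified loss and a nuisance that pairs do not preserve at all. It is known that a normalized similarity cannot represent every density ratio [12], and that learned bias terms can compensate for non-uniform marginals [13]. We show that an optimal encoder builds the missing bias term out of noise. This reverses an observation of Landa et al. [14], that high-dimensional noise rescales the rows and columns of a Gaussian kernel. To our knowledge, the resulting minimizers have not been described before.

## Results

### A convex program decides invariance

We consider $K$ labels, a shared encoder with values on the unit sphere of $\mathbb R^E$, and temperature $\tau$. Labels are drawn by an arbitrary sampler, and samples are then drawn independently given their labels (Methods). The *leak* $s_i$ is the variance of the embedding within label $i$. An encoder is *invariant* if every $s_i$ is zero.

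The loss is bounded below by a convex function $\ell$ of the Gram matrix $G$ of the label means. Invariant encoders have $G_{ii}=1$, while nuisance allows $G_{ii}=1-s_i<1$. For $E>K$ there are only two cases (Proposition 1). If $\ell$ has a constrained minimizer with unit diagonal, every optimal encoder is invariant. Otherwise no invariant encoder is even a local minimizer, and one bit of nuisance is enough to lower the loss.

### Optimal embeddings are unions of round spheres

Let $S$ be the symmetric $K\times K$ matrix of scores that best fits $\log(p/q)$, shifted so that its largest diagonal entry is zero. The *imbalance* is $\sigma=\max_i|S_{ii}|$. Our main result (Proposition 3) holds under two positive-definiteness conditions (Definition 4), whenever $\sigma^2/(E-K)$ is small. It therefore covers any imbalance in high dimension, and every dimension $E>K$ at small imbalance.

The global minimizers are then exactly the encoders of the form

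$$
f(\mathbf x)=\big(m_i,\ \sqrt{s_i}\;\theta(\mathbf x)\big)\in\mathbb R^K\times\mathbb R^{E-K},\qquad s_i=\tau|S_{ii}|+O\Big(\frac{\sigma}{E-K}\Big),
$$

up to an orthogonal map. Here $i$ is the label of $\mathbf x$, and $\theta(\mathbf x)$ is uniform on the unit sphere within each label. The centers $m_i$ and the radii are unique. The loss does not determine which nuisance is used for $\theta$. For $E=K+1$ and two equally sampled animals, taking $\theta=\pm1$ to be the animal's identity gives a global minimizer.

The mechanism is as follows. Under an invariant encoder, every label has the same similarity to itself, although the density ratio may call for different values. Independent noise in many dimensions is almost orthogonal. It lowers the similarity between two samples of the same label, and has little other effect.

### The radius measures occupancy

Suppose positives are chosen by distance in label space, $p_{ij}\propto e^{-D_{ij}}$, and negatives follow the occupancy $\pi$. Under the conditions above,

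$$
s_i\longrightarrow 2\tau\log\frac{\pi_i}{\pi_{\min}}\qquad(E\to\infty).
$$

Every label is inflated by comparison with the rarest one. Extra dimensions do not remove the effect: any encoder whose loss is near the best value of $\ell$ must leak nearly this much (Proposition 2).

### Consistency and co-homology at the optimum

The analyses in [1] assess embeddings by regression between runs and by persistent co-homology. The spheres affect both (Corollary 2). Two global minimizers can use independent nuisances, and no map, linear or not, then predicts one embedding fully from the other. In the two-state example of Suppl. Note 1, their consistency tends to $R^2\approx0.21$.

Each inflated label also contributes a co-homology class of degree $E-K-1$. These classes are loops for $E=K+2$ and voids for $E=K+3$, although the labels form a finite set. The label means remain consistent across runs, so averaging within labels hides the leak.

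### Square-root negative sampling restores invariance

Suppose $p_{ij}\propto A_{ij}$ for a symmetric matrix $A$ with $\log A$ strictly conditionally positive, and negatives have a fixed label distribution $q$. At low temperature and for $E>K$, minimizers are invariant if and only if

$$
q_i\propto\sqrt{A_{ii}}
$$

(Corollary 1). For distance-based positives, negatives must be uniform over labels. For time-contrastive learning, $q_i$ must be proportional to the square root of the probability that both members of a positive pair have label $i$.

## Discussion

A sampler that ignores a factor does not guarantee an embedding that ignores it. The diagonal of the score matrix must also be constant. This explains the earlier positive results: the diagonal is constant under the assumptions of Proposition 7 of [1], and the soft-label weights of [8] obey the square-root rule automatically.

The results have limits. They concern finitely many labels, cosine similarity and unrestricted encoders, and we report no experiments. The exact description needs $E>K$ and infinitely many negatives, and we do not compute its threshold on $\sigma^2/(E-K)$. Beyond that threshold we prove that invariance fails, but do not identify the minimizers. The lower bound on the leak extends to large finite batches.

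## Methods

### Notation

We write $\beta=1/\tau$, and $|\cdot|$ for the Euclidean or Frobenius norm. The all-ones $K\times K$ matrix is $J$, and $H_0$ is the component of a symmetric matrix $H$ orthogonal to $J$. We call $H$ *conditionally positive* if $x^\top Hx\ge0$ whenever $\sum_ix_i=0$, and *strictly* so if equality forces $x=0$. Constants $c,C>0$ may change from line to line. They never depend on $E$ or on the encoder.

### Problem setup

**Definition 1 (Sampler and loss).** Each sample $\mathbf x$ in a standard Borel space determines a label in $\{1,\dots,K\}$, with $K\ge2$. Samples with label $i$ have law $\mu_i$, which is not a point mass. A *sampler* consists of a positive probability vector $\pi$ and row-stochastic matrices $p,q$, with all $q_{ij}>0$.

The reference label is $i\sim\pi$. The positive and negative labels have laws $p_{i\cdot}$ and $q_{i\cdot}$. Given the labels, the samples are drawn independently from the corresponding laws $\mu_j$.

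An encoder is a measurable map $f$ into the unit sphere of $\mathbb R^E$. Let $\nu_i$ be the image of $\mu_i$ under $f$, with mean $m_i$ and covariance $\Sigma_i$. The generalized InfoNCE objective (Definition 2 of [1]) is

$$
L(f)=\sum_i\pi_i\int\Big[-\beta\sum_jp_{ij}\,u\cdot m_j+\log\sum_jq_{ij}\int e^{\beta u\cdot u'}\nu_j(du')\Big]\nu_i(du).
$$

We put $G_{ij}=m_i\cdot m_j$ and $s_i=\operatorname{tr}\Sigma_i=1-G_{ii}$. Thus $G$ lies in $\mathcal G=\{G\succeq0:\ G_{ii}\le1\}$.

If the $\mu_i$ are atomless, every tuple $(\nu_i)$ comes from an encoder. Minimizers then exist by weak compactness. Separate encoders for several sessions are covered, since together they form one function on the union of the sessions.

### The label-level loss

For a symmetric matrix $G$, set

$$
\ell(G)=\sum_i\pi_i\Big[-\beta\sum_jp_{ij}G_{ij}+\log\sum_jq_{ij}e^{\beta G_{ij}}\Big],\qquad Q_{ij}(G)=\frac{q_{ij}e^{\beta G_{ij}}}{\sum_kq_{ik}e^{\beta G_{ik}}}.
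$$

Let $W_{ij}(G)=\pi_iQ_{ij}(G)$ and $P_{ij}=\pi_ip_{ij}$. Adding a multiple of $J$ to $G$ changes neither $\ell$ nor $W$. The gradient of $\ell$ is the symmetric part of $\beta(W-P)$.

The second derivative of $\ell$ in a symmetric direction $H$ is $\beta^2\sum_i\pi_i\operatorname{Var}_{j\sim Q_{i\cdot}}(H_{ij})$. It vanishes only if every row of $H$ is constant, that is, if $H_0=0$. So $\ell$ is convex, and on bounded sets its second derivative is at least $c|H_0|^2$.

### The score matrix

Suppose all $p_{ij}>0$. Since $\ell=-\sum_{ij}P_{ij}\log(Q_{ij}/q_{ij})$, a bound on $\ell$ bounds the differences within each row of $G$. By symmetry it bounds $G_0$. Hence $\ell$ has a minimizer over all symmetric matrices, unique up to multiples of $J$.

**Definition 2 (Scores and imbalance).** Write this minimizer as $G^*=J+\tau S$ with $\max_iS_{ii}=0$. Put

$$
\sigma=\max_i|S_{ii}|,\qquad s_i^*=\tau|S_{ii}|,\qquad L_0=\ell(G^*),\qquad W^*=W(G^*).
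$$

Both $S$ and $L_0$ are independent of $\tau$, and they depend continuously on the sampler. The gradient vanishes at $G^*$, so

$$
W^*+W^{*\top}=P+P^\top.\tag{1}
$$

If $p_{ij}=A_{ij}/\sum_kA_{ik}$ with $A$ symmetric, and $q_{ij}=q_j$, then

$$
S_{ij}=\log\frac{A_{ij}}{q_iq_j}-\max_k\log\frac{A_{kk}}{q_k^2},\tag{2}
$$

because this choice gives $Q(G^*)=p$.

### Round encoders

**Definition 3 (Round encoders).** An encoder is *$n$-round* if there is an $n$-dimensional subspace, orthogonal to all the means, such that each $\nu_i$ is the law of $m_i+\sqrt{s_i}\,\theta$ with $\theta$ uniform on the unit sphere of that subspace. It is *round* if this holds with $n=E-K\ge1$.

For atomless $\mu_i$ and $E>K$, each $G\in\mathcal G$ is the Gram matrix of a round encoder. Define

$$
\Phi_n(x)=\mathbb E\,e^{\sqrt x\,\theta_1}=\sum_{k\ge0}\frac{x^k}{2^kk!\;n(n+2)\cdots(n+2k-2)},\qquad\varphi_n=\log\Phi_n .
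$$

The series shows that $\varphi_n$ is strictly increasing and that, for $0\le x\le\beta^2$,

$$
0\le\varphi_n(x)\le\frac{x}{2n},\qquad\varphi_n'(x)=\frac1{2n}+O\Big(\frac{x}{n^2}\Big),\qquad\varphi_n''(x)=O\Big(\frac1{n^2}\Big).\tag{3}
$$

An $n$-round encoder has loss

$$
\ell_n(G)=\sum_i\pi_i\Big[-\beta\sum_jp_{ij}G_{ij}+\log\sum_jq_{ij}\,e^{\beta G_{ij}+\varphi_n(\beta^2s_is_j)}\Big].\tag{4}
$$

**Definition 4 (Admissibility).** A tuple $(\pi,p,q,\tau)$ with all $p_{ij}>0$ is *admissible* if

- (a) $P+P^\top\succ0$, and
- (b) $G^*\succ0$.

Both conditions are open. Condition (b) holds for all small $\tau$ exactly when $S$ is strictly conditionally positive.

## Supplementary Note 1

### Examples

**Distance-based positives.** Let $A_{ij}=e^{-D_{ij}}$ with $D$ symmetric and $D_{ii}=0$, and let $q_j=\pi_j$. By (2), $|S_{ii}|=2\log(\pi_i/\pi_{\min})$.

For distinct label positions $c_i$, take $D_{ij}=\gamma|c_i-c_j|^\alpha$ with $0<\alpha<2$. Then $-D$ is strictly conditionally positive [16], so (b) holds at low temperature. Condition (a) holds for large $\gamma$ by diagonal dominance. The Gaussian case $\alpha=2$ is covered by Proposition 2.

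**Time-contrastive learning.** Let the labels form a stationary reversible Markov chain, with nuisance drawn afresh at each step, and let $q_j=\pi_j$. Then $A=P$, and $S$ is the pointwise mutual information up to a constant.

Here (b) implies (a). Under (b) we can write $P_{ij}=\sqrt{P_{ii}P_{jj}}\,e^{-|a_i-a_j|^2}$ with distinct points $a_i$ [16], and Gaussian kernel matrices are positive definite.

**Two states.** Take $P_{11}=0.88$, $P_{12}=P_{21}=0.02$ and $P_{22}=0.08$, so that $\pi=(0.9,0.1)$. Then

$$
S_{11}=-\log(81/11),\qquad S_{12}=-\log36,\qquad S_{22}=0.
$$

For $\tau\ge1.27$, Proposition 1 shows that all minimizers are invariant. For $\tau\le0.40$ the tuple is admissible. In high dimension the rare state is then a point, and the common state is a sphere of squared radius about $2.0\,\tau$. Nuisance accounts for about 79% of the variance of the embedding. The square-root rule, $q\approx(0.77,0.23)$, removes it.

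## Supplementary Note 2

We first bound the loss by $\ell$ (Lemma 1) and use the bound to decide invariance (Proposition 1). We then bound the leak of nearly optimal encoders (Proposition 2), determine the exact minimizers (Proposition 3), and show that condition (a) cannot be dropped (Proposition 4).

We repeatedly use the tangent inequality for log-sum-exp: for weights $Q_j\propto q_je^{z_j^0}$ summing to one,

$$
\log\sum_jq_je^{z_j}\ge\log\sum_jq_je^{z^0_j}+\sum_jQ_j(z_j-z_j^0).\tag{5}
$$

### Invariance is decided by a convex program

**Lemma 1.** Let $\rho_j(u)=\int e^{\beta u\cdot(u'-m_j)}\nu_j(du')-1$ and $\Delta_{ij}=\int\log(1+\rho_j)\,d\nu_i$. Then

$$
L(f)\ge\ell(G)+\sum_{ij}W_{ij}(G)\,\Delta_{ij}.
$$

With constants depending only on $\tau$, we have $c\,u^\top\Sigma_ju\le\rho_j(u)\le C\,u^\top\Sigma_ju$ on the unit sphere, and

$$
\Delta_{ij}\ge c\,\big(m_i^\top\Sigma_jm_i+\operatorname{tr}\Sigma_i\Sigma_j\big).
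$$

In particular $L(f)\ge\ell(G)$, with equality exactly when $f$ is invariant.

*Proof.* Apply (5) with $z_j=\beta u\cdot m_j+\log(1+\rho_j(u))$ and $z_j^0=\beta G_{ij}$, and integrate over $\nu_i$. This gives the first inequality.

The variable $X=\beta u\cdot(u'-m_j)$ is centered and satisfies $|X|\le2\beta$. So $\rho_j=\mathbb E(e^X-1-X)$ is comparable to $\mathbb EX^2$, and $\log(1+\rho_j)$ is comparable to $\rho_j$. Integrating $u^\top\Sigma_ju$ over $\nu_i$ gives the bound on $\Delta_{ij}$.

If $L(f)=\ell(G)$, then $\Delta_{ii}=0$, so $\Sigma_i=0$ for all $i$. The converse is immediate. ∎

**Proposition 1 (Dichotomy).** Fix a sampler and a temperature.

1. Suppose some minimizer of $\ell$ on $\mathcal G$ has unit diagonal. Then for $E\ge K$ the loss has a minimizer, and every minimizer is invariant. This case occurs whenever $p_{ii}(1-q_{ii})\ge e^{2\beta}q_{ii}(1-p_{ii})$ for all $i$.
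2. Otherwise, no invariant encoder with values in a proper subspace of $\mathbb R^E$ is a local minimizer of $L$ in the uniform norm. For $E>K$ this applies to every invariant encoder.

*Proof.* (1) The given matrix is the Gram matrix of $K$ unit vectors. So the lower bound $\min_{\mathcal G}\ell$ is attained, and Lemma 1 shows that only invariant encoders attain it.

The stated inequality gives $Q_{ii}(G)\le p_{ii}$ throughout $\mathcal G$. Raising the diagonal entries to one therefore stays in $\mathcal G$ and does not increase $\ell$.

(2) We adapt the rank-deficiency argument of semidefinite programming [15], adding a nuisance direction. Suppose $f$ is an invariant local minimizer, and let $e$ be a unit vector orthogonal to all the $m_i$. Choose a bounded function $\xi$ with mean zero and variance one under each $\mu_i$. For $\alpha,\zeta\in\mathbb R^K$ and $\mathbf x$ with label $i$, put

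$$
a(\mathbf x)=\alpha_i+\zeta_i\xi(\mathbf x),\qquad f_t(\mathbf x)=\frac{m_i+\sqrt t\,a(\mathbf x)\,e}{\sqrt{1+t\,a(\mathbf x)^2}}.
$$

For samples with labels $i$ and $j$, uniformly,

$$
f_t(\mathbf x)\cdot f_t(\mathbf y)=G_{ij}+t\Big[a(\mathbf x)a(\mathbf y)-\tfrac12G_{ij}\big(a(\mathbf x)^2+a(\mathbf y)^2\big)\Big]+O(t^2).
$$

Let $\Gamma$ be the symmetric part of $W(G)-P$. Put $\lambda_i=-\sum_j\Gamma_{ij}G_{ij}$ and $\Lambda=\operatorname{diag}(\lambda)$. Since the samples are independent given their labels,

$$
L(f_t)=L(f)+\beta t\Big[\alpha^\top(\Gamma+\Lambda)\alpha+\sum_i\lambda_i\zeta_i^2\Big]+O(t^2).
$$

Local minimality gives $\Gamma+\Lambda\succeq0$ and $\lambda\ge0$. For any $G'\in\mathcal G$,

$$
\langle\Gamma,G'-G\rangle=\langle\Gamma+\Lambda,G'\rangle+\sum_i\lambda_i(1-G'_{ii})\ge0.
$$

As $\nabla\ell(G)=\beta\Gamma$ and $\ell$ is convex, $G$ minimizes $\ell$ on $\mathcal G$. It has unit diagonal, a contradiction. ∎

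For $p_{ii}=1$, part 1 recovers class collapse at every temperature, as in [7].

**Corollary 1 (Square-root rule).** Let all $p_{ij}>0$, $G^*\succeq0$ and $E>K$. If $\sigma=0$, every minimizer is invariant. If $\sigma>0$, no invariant encoder is a local minimizer. In the setting of (2), $\sigma=0$ exactly when $q_i\propto\sqrt{A_{ii}}$.

*Proof.* Here $G^*\in\mathcal G$, so every minimizer of $\ell$ on $\mathcal G$ differs from $G^*$ by a multiple of $J$. One of them has unit diagonal exactly when $\sigma=0$. Apply Proposition 1 and read off the diagonal of (2). ∎

### Nearly optimal encoders leak

**Proposition 2.** Let all $p_{ij}>0$. There is a constant $C$, depending only on the sampler, with the following properties.

1. For every $\tau$, $E$ and $f$ with $\varepsilon=L(f)-L_0\le1$, we have $s_i\ge\tau\big(|S_{ii}|-C\sqrt\varepsilon\big)$ for all $i$.
2. Suppose $S$ is conditionally positive, so that by [16] $S_{ij}=-|a_i-a_j|^2-b_i-b_j$ with $a_i\in\mathbb R^d$ and $b_i=|S_{ii}|/2$. If the $\mu_i$ are atomless, $\tau\le1/C$ and $E\ge d+2$, then
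$$
\min L\le L_0+\frac{\sigma^2}{2(E-d-1)}+C\tau^2 .
$$

*Proof.* (1) By Lemma 1, $0\le\ell(G)-L_0\le\varepsilon$. As a function of $\beta G$, the loss $\ell$ does not involve $\tau$. Its sublevel sets are compact modulo $J$, and it is strongly convex on them modulo $J$. Hence $\beta G=\beta J+S-tJ+O(\sqrt\varepsilon)$ for some real $t$, and

$$
\beta s_i=|S_{ii}|+t+O(\sqrt\varepsilon).
$$

A label with $S_{kk}=0$ gives $t\ge-C\sqrt\varepsilon$, since $s_k\ge0$.

(2) Take the $(E-d-1)$-round encoder with $s_i=2\tau b_i$ and

$$
m_i=\Big(\sqrt{2\tau}\,a_i,\ \sqrt{1-2\tau|a_i|^2-2\tau b_i}\Big).
$$

Expanding the square root gives $\beta G=\beta J+S+O(\tau)$, so $\ell(G)\le L_0+C\tau^2$. Since $\beta^2s_is_j\le\sigma^2$, equations (3) and (4) give the claim. ∎

Now let $L_N$ be the loss of [1] with $N$ negatives. Its inner average lies in $[e^{-\beta},e^\beta]$ and has variance at most $e^{2\beta}/N$. Taylor's theorem for the logarithm gives

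$$
0\le L-(L_N-\log N)\le \frac{e^{4\beta}}{2N}
$$

for every encoder. Part 1 therefore applies to minimizers of $L_N$, with $\varepsilon$ at most the excess in part 2 plus $e^{4\beta}/(2N)$.

### Minimizers of the InfoNCE loss are round

**Proposition 3 (Exact minimizers).** Fix $K$ and a compact set of admissible tuples. There are $\delta_0,C>0$ such that the following holds for every tuple in the set. Let the $\mu_i$ be atomless, let $n=E-K\ge1$, and assume $\sigma^2\le\delta_0n$.

Then there is a matrix $G^{(n)}\succ0$ such that the global minimizers of $L$ are exactly the round encoders with Gram matrix $G^{(n)}$. Moreover,

$$
|G^{(n)}-G^*|\le C\sigma/n .
$$

At least one $s_i$ is zero. If $\sigma>0$, at least one $s_i$ is positive.

*Proof.* Put $\delta=\sigma^2/n$ and $\varphi=\varphi_n$. All constants are uniform over the compact set, and $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $n$. Let $f$ be a global minimizer. We locate its Gram matrix, show that it is round, and then prove uniqueness.

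**Step 1: $G$ is close to $G^*$.** The round encoder with Gram matrix $G^*$ is a competitor. Using $\log x\le x-1$, (3) and (1),

$$
L(f)-L_0\le\sum_{ij}W^*_{ij}\big(\Phi_n(\beta^2s_i^*s_j^*)-1\big)\le\frac{\beta^2}{2n}\,s^{*\top}Ps^*+C\delta^2\le C\delta.\tag{6}
$$

Lemma 1 and the strong convexity of $\ell$ modulo $J$ give, for all $i,j$ and some real $t$,

$$
\Delta_{ij}+m_i^\top\Sigma_jm_i+\operatorname{tr}\Sigma_i\Sigma_j\le C\delta,\qquad G=G^*-tJ+O(\sqrt\delta).\tag{7}
$$

In particular $|\Sigma_j|\le C\sqrt\delta$ and $W(G)=W^*+O(\sqrt\delta)$. As in Proposition 2, $t\ge-C\sqrt\delta$. To bound $t$ from above, we need the leading constant in $\Delta_{ij}$.

We have $0\le\rho_j\le C\sqrt\delta$ and $\int\rho_j\,d\nu_i\le C\delta$. Hence $\Delta_{ij}\ge\int\rho_j\,d\nu_i-C\delta^{3/2}$.

Let $u\sim\nu_i$ and $u'\sim\nu_j$ be independent, and put

$$
\xi=u-m_i,\quad\xi'=u'-m_j,\quad a=\beta m_i\cdot\xi',\quad b=\beta\xi\cdot\xi',\quad g(b)=e^b-1-b.
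$$

Since $\mathbb Ee^a\ge1$ and $\mathbb E[e^ab]=0$,

$$
\int\rho_j\,d\nu_i=\mathbb Ee^{a+b}-1\ge\mathbb E[e^ag(b)]\ge\mathbb Eg(b)-C\,\mathbb E\big[|a|b^2\big].
$$

The variable $\mathbb E[b^2\mid\xi']=\beta^2\xi'^\top\Sigma_i\xi'$ is at most $C\sqrt\delta$ and has mean at most $C\delta$. Also $\mathbb Ea^2\le C\delta$. By Cauchy–Schwarz, $\mathbb E[|a|b^2]\le C\delta^{5/4}$.

Let $T_i^k$ be the $k$-th central moment tensor of $\nu_i$, so that $\mathbb Eb^k=\beta^k\langle T_i^k,T_j^k\rangle$. Lemma 1 and (1) now yield

$$
L(f)-L_0\ge\sum_{k\ge2}\frac{\beta^k}{k!}\sum_{ij}P_{ij}\langle T_i^k,T_j^k\rangle-C\delta^{5/4}\ge\frac{\beta^2}{2E}\,s^\top Ps-C\delta^{5/4}.
$$

In the last step we kept only the component $(s_i/E)I$ of $T_i^2=\Sigma_i$. All other contributions are nonnegative by (a).

Compare this with (6). Since $E\delta\le(K+1)\sigma^2\le C$ and $(E/n-1)\,s^{*\top}Ps^*\le C\delta$, we get

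$$
s^\top Ps\le s^{*\top}Ps^*+C\delta^{1/4}.
$$

By (7), $s_i=s_i^*+t+O(\sqrt\delta)$. The entries of $P$ are positive and sum to one, so for $t\ge0$ the left side is at least $s^{*\top}Ps^*+t^2-C\sqrt\delta$. Therefore $G$ lies in the convex set

$$
\mathcal N=\{G:\ |G-G^*|\le C_1\delta^{1/8},\ G_{ii}\le1\}
$$

for a constant $C_1$. For small $\delta_0$, condition (b) gives $G\succeq cI$ on $\mathcal N$. With $\bar s=\max_is_i$, we also have $\bar s/n=o(1)$ and $\bar s^2/n=o(1)$ on $\mathcal N$.

**Step 2: comparison with the round encoder that has the same means.** The means span a $K$-dimensional space $Y$. Write $u=(y,w)\in Y\oplus Y^\perp$ and $s(y)=1-|y|^2=|w|^2$. Under each $\nu_i$, the component $w$ has mean zero. Put

$$
V_i=\int|y-m_i|^2d\nu_i,\qquad V=\sum_iV_i.
$$

Because $G\succeq cI$,

$$
\sum_im_i^\top\Sigma_jm_i\ge cV_j.\tag{8}
$$

Together with (7), this gives $V\le C\delta$. Let $\Psi(y,y')=\beta y\cdot y'+\varphi(\beta^2s(y)s(y'))$, and define

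$$
Z_i(u)=\sum_jq_{ij}\!\int\! e^{\beta u\cdot u'}d\nu_j,\qquad\bar Z_i(y)=\sum_jq_{ij}\!\int\! e^{\Psi(y,y')}d\nu_j,\qquad Z_i^\sharp=\sum_jq_{ij}e^{\Psi(m_i,m_j)}.
$$

Here $e^{\Psi(y,y')}$ is the average of $e^{\beta u\cdot u'}$ over orthogonal transformations of $w'$. So all three quantities lie in $[e^{-\beta},e^\beta]$. We have

$$
L(f)-\ell_n(G)=\underbrace{\sum_i\pi_i\int\log\frac{\bar Z_i}{Z_i^\sharp}\,d\nu_i}_{\mathrm I}+\underbrace{\sum_i\pi_i\int\log\frac{Z_i}{\bar Z_i}\,d\nu_i}_{\mathrm{II}}.
$$

Let $W^\sharp_{ij}=\pi_iq_{ij}e^{\Psi(m_i,m_j)}/Z_i^\sharp$. On $\mathcal N$ this equals $W^*_{ij}+o(1)$.

**Step 3: term I penalizes variation inside $Y$.** Use (5), and the inequality $\log\mathbb Ee^X\ge\mathbb EX+c\operatorname{Var}X$ for uniformly bounded $X$. With $y,y'$ drawn independently under $\nu_i,\nu_j$,

$$
\mathrm I\ge\sum_{ij}W^\sharp_{ij}\Big[\mathbb E\Psi(y,y')-\Psi(m_i,m_j)+c\,\mathbb E_y\operatorname{Var}_{y'}\Psi(y,y')\Big].
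$$

We have $\mathbb Es(y)=s_i-V_i$ and $|s(y)-s_i|\le2|y-m_i|$. Also $\mathbb Es(y)^2\le\bar s$. So $x=s(y)s(y')-s_is_j$ satisfies $\mathbb Ex\ge-2\bar sV$ and $\mathbb Ex^2\le C\bar sV$. Since $\mathbb E\,y\cdot y'=G_{ij}$, Taylor's theorem and (3) give

$$
\mathbb E\Psi(y,y')-\Psi(m_i,m_j)\ge-C\bar sV/n.
$$

The second summand of $\Psi$ is Lipschitz in $y'$ with constant $Cs(y)/n$. Using $\operatorname{Var}(X+X')\ge\frac12\operatorname{Var}X-\operatorname{Var}X'$,

$$
\mathbb E_y\operatorname{Var}_{y'}\Psi\ge\tfrac12\beta^2\,m_i^\top\Sigma_jm_i-C\bar sV/n.
$$

With (8), we conclude that $\mathrm I\ge(c-o(1))V$.

**Step 4: term II penalizes anisotropy in $Y^\perp$.** Use the feature map $\mathbf e(z)=\bigoplus_{k\ge0}(\beta^k/k!)^{1/2}z^{\otimes k}$, for which $\langle\mathbf e(z),\mathbf e(z')\rangle=e^{\beta z\cdot z'}$. It is bounded and Lipschitz on the unit ball, uniformly in the dimension. With Haar measure on $O(n)$, put

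$$
F(w)=\mathbf e(w)-\int\mathbf e(Rw)\,dR,\qquad F_i=\int F\,d\nu_i,\qquad\mathcal F=\sum_i\|F_i\|^2.
$$

Averaging over $O(n)$ is an orthogonal projection. Hence

$$
\kappa(w,w'):=\langle F(w),F(w')\rangle=e^{\beta w\cdot w'}-\Phi_n(\beta^2|w|^2|w'|^2).
$$

It follows that $|\kappa|\le C|w\cdot w'|+C|w|^2|w'|^2/n$, and so

$$
\eta:=\max_i\|\kappa\|_{L^2(\nu_i\otimes\nu_i)}\le C\max_i|\Sigma_i|+C\bar s/n=o(1).
$$

Let $\Theta(u)=\mathbf e(y)\otimes F(w)$. For any bounded Hilbert-valued function $\mathbf a$ and any vector $B$, Cauchy–Schwarz gives

$$
\Big\|\int\mathbf a\otimes F\,d\nu_i\Big\|^2=\iint\langle\mathbf a,\mathbf a'\rangle\,\kappa\;d\nu_i\,d\nu_i\le\eta\int\|\mathbf a\|^2d\nu_i,\tag{9}
$$

$$
\int\langle\Theta,B\rangle^2d\nu_i\le\|B\|^2\,\Big\|\int\Theta\otimes\Theta\,d\nu_i\Big\|\le e^\beta\eta\,\|B\|^2.\tag{10}
$$

The maps $\mathbf e(y)$ and $\mathbf e(y)/\bar Z_i(y)$ are Lipschitz, uniformly in $n$. Apply (9) to their increments from the mean. This gives

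$$
B_j:=\int\Theta\,d\nu_j=\mathbf e(m_j)\otimes F_j+O(\sqrt{\eta V}),
$$

$$
\tilde B_i:=\int\frac{\Theta}{\bar Z_i}\,d\nu_i=\frac{\mathbf e(m_i)\otimes F_i}{\bar Z_i(m_i)}+O(\sqrt{\eta V}).
$$

Now $h_i:=Z_i/\bar Z_i-1=\sum_jq_{ij}\langle\Theta,B_j\rangle/\bar Z_i$. Since $1+h_i\ge e^{-2\beta}$, we have $\log(1+h_i)\ge h_i-Ch_i^2$. By (10),

$$
\mathrm{II}\ge\sum_{ij}\pi_iq_{ij}\langle\tilde B_i,B_j\rangle-C\eta\sum_j\|B_j\|^2\ge\sum_{ij}\frac{\pi_iq_{ij}e^{\beta G_{ij}}}{\bar Z_i(m_i)}\langle F_i,F_j\rangle-o(1)(V+\mathcal F).
$$

Because $V\le C\delta$ and $\bar s/n=o(1)$, the coefficients in the last sum equal $W^*_{ij}+o(1)$. By (1) and (a),

$$
\mathrm{II}\ge c\mathcal F-o(1)(V+\mathcal F).
$$

Adding the two terms, for small $\delta_0$,

$$
L(f)-\ell_n(G)\ge c\,(V+\mathcal F).
$$

The left side is at most zero, since $f$ is a minimizer. So $V=0$, which means $y=m_i$ and $|w|^2=s_i$ almost surely under $\nu_i$. Also $F_i=0$, so every moment tensor of $w$ is $O(n)$-invariant. A compactly supported law is determined by its moments. Hence $w$ is uniform on its sphere, and $f$ is round.

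**Step 5: uniqueness.** The Gram matrix of any minimizer thus minimizes $\ell_n$ on $\mathcal N$. We show that $\ell_n$ is strictly convex there.

Take a symmetric direction $H$ with diagonal $z$. Let $M_{ij}=\beta G_{ij}+\varphi(\beta^2s_is_j)$, and let primes denote derivatives along $H$. By (3),

$$
M'_{ij}=\beta H_{ij}+O(\bar s|z|/n),\qquad M''_{ij}=\frac{\beta^2}{n}z_iz_j+O(\bar s^2|z|^2/n^2).
$$

Taking variances over $j$ with weights $W^\sharp_{ij}/\pi_i$, and using (1), (a) and $\bar s^2/n=o(1)$,

$$
\ell_n''=\sum_i\pi_i\operatorname{Var}_j(M'_{ij})+\sum_{ij}W^\sharp_{ij}M''_{ij}\ge c|H_0|^2+\frac{c-o(1)}{n}|z|^2.\tag{11}
$$

This is positive for $H\ne0$. So all minimizers share one Gram matrix $G^{(n)}$. Conversely, all round encoders with this Gram matrix have the same loss.

**Step 6: the radii.** If all $s_i$ were positive, adding a small positive multiple of $J$ would stay in $\mathcal G$ and strictly decrease (4). So some $s_i$ is zero. If $\sigma>0$, Corollary 1 shows that some $s_i$ is positive.

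Put $H=G^{(n)}-G^*$. Both matrices have largest diagonal entry one, which gives $|H|\le C|H_0|$. Since $\nabla\ell(G^*)=0$, equations (3) and (4) give $|\nabla\ell_n(G^*)|\le C\sigma/n$. By (11),

$$
0\ge\ell_n(G^{(n)})-\ell_n(G^*)\ge-C\frac\sigma n|H|+c|H|^2.
$$

Hence $|H|\le C\sigma/n$. ∎

### Optimal encoders are inconsistent and have spurious co-homology

We measure consistency by the pooled score $R^2=1-\mathbb E|f'-\hat f'|^2/\mathbb E|f'-\mathbb Ef'|^2$, where $\hat f'$ is a prediction of $f'$ and labels are drawn from $\pi$.

**Corollary 2.** Assume the hypotheses of Proposition 3, with $\sigma>0$.

1. There are two global minimizers $f,f'$ such that the best prediction of $f'$ from $f$ is linear and has
$$
R^2=1-\frac{\sum_i\pi_is_i}{1-\pi^\top G^{(n)}\pi}<1.
$$
As $E\to\infty$, this tends to $1-\sum_i\pi_iS_{ii}/(\pi^\top S\pi)$, which does not depend on the temperature.
2. Let $k$ be the number of labels with $s_i>0$, so that $1\le k\le K-1$. The support of every optimal embedding is a disjoint union of $k$ spheres of dimension $n-1$ and $K-k$ points. For $n\ge2$, its Betti number in degree $n-1$ is $k$. This persists under thickening by any radius smaller than every positive $\sqrt{s_i}$ and than $\frac12\min_{i\ne j}|m_i-m_j|$.

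*Proof.* (1) Since $\mu_i$ is atomless, it carries two independent uniform directions $\theta,\theta'$. Use them to define $f,f'$ with the same means. The means are distinct, so $f$ determines the label. Thus $\mathbb E[f'\mid f]=m_i$, which is the orthogonal projection of $f$ onto $Y$. The residual variance is $\sum_i\pi_is_i$, and the total variance is $1-\pi^\top G^{(n)}\pi$. The limit follows from $G^{(n)}\to J+\tau S$.

(2) The thickened pieces are disjoint, because their projections onto $Y$ are. Each piece deformation retracts onto its sphere or point. ∎

### The spheres can lose their symmetry

Finally, condition (a) is needed for roundness.

**Proposition 4.** Let the $\mu_i$ be atomless and all $p_{ij}>0$, and assume (b). Suppose the submatrix of $P+P^\top$ indexed by $\{i:S_{ii}<0\}$ has a negative eigenvalue. Then, for all large $E$, no minimizer is round.

*Proof.* Suppose there is a round minimizer, with Gram matrix $G$, for arbitrarily large $n$. Then $\ell(G)\le\ell_n(G)\le\ell_n(G^*)\le L_0+C/n$. As in Step 6, $\max_iG_{ii}=1$. Hence $G\to G^*$ as $n\to\infty$.

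Choose $\alpha$ supported on $\{i:S_{ii}<0\}$ with $\sum_{ij}P_{ij}\alpha_iS_{ii}\,\alpha_jS_{jj}<0$. Let $\chi$ be a spherical harmonic of degree two with $\mathbb E\chi(\theta)^2=1$. Reweight $\nu_i$ by the density $1+t\alpha_i\chi(\theta)$. This leaves the means unchanged.

Put $x_{ij}=\beta^2s_is_j$. The Funk–Hecke formula gives

$$
\mathbb E_{\theta'}\big[e^{\sqrt x\,\theta\cdot\theta'}\chi(\theta')\big]=\frac{x\,\Phi_{n+4}(x)}{n(n+2)}\,\chi(\theta).
$$

So $Z_i^\sharp$ is multiplied by $1+t\gamma_i\chi(\theta)$, where

$$
\pi_i\gamma_i=\frac1{n(n+2)}\sum_jW^\sharp_{ij}\,\alpha_j\,x_{ij}\,\frac{\Phi_{n+4}(x_{ij})}{\Phi_n(x_{ij})}.
$$

The loss changes by $t^2\sum_i\pi_i(\alpha_i\gamma_i-\gamma_i^2/2)+O(t^3)$. By (1),

$$
n(n+2)\sum_i\pi_i\alpha_i\gamma_i\longrightarrow\sum_{ij}P_{ij}\alpha_iS_{ii}\,\alpha_jS_{jj}<0.
$$

For large $n$ and small $t$ the loss therefore decreases, a contradiction. ∎

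This case occurs. Take $K=3$, $q_j=\pi_j$ with $\pi_1>\pi_2>\pi_3$, and $D_{ij}=\gamma$ for $i\ne j$. Condition (b) holds at low temperature for every $\gamma>0$. As $\gamma\to0$, the determinant of the submatrix on labels 1 and 2 tends to $-(\pi_1-\pi_2)^2/9<0$.
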